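# Total variation, capacity and posterior consistency in noncompact Gaussian shift experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

For priors on a compact parameter set in a Gaussian shift experiment, the total variation distance $\rho$ between the induced mixtures metrizes weak convergence. For an arbitrary Borel parameter set, this property follows from a capacity condition for the kernel $\exp(t\langle\theta,\eta\rangle)$ with $t=1/2$, and implies the same condition with $t=1$. In infinite dimensions neither value can be improved. The same capacities characterize exactly the non-isolated parameter points at which every full support prior has a consistent posterior. Underlying these results is a dimension-free converse to the second moment method. If a sequence of Gaussian shift mixtures is contiguous to pure noise, then its likelihood ratios become bounded in $L_2$ once sets of arbitrarily small prior mass are removed and the shifts are divided by $\sqrt2$.

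*MSC:* Primary 62F15; 62G10; secondary 60B10; 60G15; 60G30

*Keywords:* Capacity; Consistency; Hyperprior; Isonormal process; Mixture; Random translation; Second moment method; Weak convergence

## 1. Introduction

This paper asks on which parameter sets of a Gaussian shift experiment closeness of mixtures forces closeness of the priors. Majumdar (2007, Proposition 3.1) showed that every compact set has this property, and it is what turns his consistency theorems into statements about weak convergence of priors. Compactness turns out to be far from necessary, while compactness of all closed bounded subsets is not sufficient. We answer the question in terms of a capacity, up to a dilation of the parameter set by the unimprovable factor $\sqrt2$. The answer, and several results on posterior consistency, come from one inequality: a set of shifts of small capacity can be tested against the origin.

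We write $\nu f$ or $\nu(f)$ for an integral, and $a:=b$ for a definition. The unit mass at $\theta$ is $\delta_\theta$, and $\mathscr M(A)$ is the set of finitely supported probabilities on $A$. A test is a statistic with values in $[0,1]$. The standard normal distribution function is $\Phi$, and $\bar\Phi:=1-\Phi$.

Let $\{P_\theta:\theta\in H\}$ be the Gaussian shift experiment on a real separable Hilbert space $H$, and let $p_\theta$ be the density of $P_\theta$ with respect to $\mu:=P_0$. Let $\Theta\subset H$ be a nonempty Borel set, and $\Omega$ the set of Borel probabilities on $\Theta$. Weak convergence in $\Omega$ always refers to the norm topology of $\Theta$. A prior $\omega$ induces the mixture $P_\omega:=\int P_\theta\,d\omega(\theta)$, with density $p_\omega$, and
$$\rho(\omega,\pi):=\|p_\omega-p_\pi\|_1 ,$$
where $\|\cdot\|_q$ is the norm of $L_q(\mu)$.

For $t>0$, define the energy of a finite measure $\nu$ and the capacity of a set $A\subset H$ by
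$$I_t(\nu):=\iint e^{t\langle\eta,\eta'\rangle}\,d\nu(\eta)\,d\nu(\eta'),\qquad C_t(A):=\sup_{\nu\in\mathscr M(A)}\frac1{I_t(\nu)},$$
with $C_t(\emptyset):=0$. Capacities lie in $[0,1]$ and are nonincreasing in $t$. Put $A(\theta,\varepsilon):=\{\eta-\theta:\eta\in\Theta,\ \|\eta-\theta\|\ge\varepsilon\}$, and consider the condition
$$C_t(A(\theta,\varepsilon))<1\quad\text{for all }\theta\in\Theta\text{ and }\varepsilon>0. \tag{$\mathrm T_t$}$$

Our main result (Theorem 3.1) constructs, for every $A$, a test of size at most $C_{1/2}(A)^{1/2}$ whose power on $A$ is at least $1/2-C_{1/2}(A)^{1/2}$. Proposition 3.1 reduces the metrization question to a testing question. Together they give Theorem 3.2:
$$(\mathrm T_{1/2})\ \Longrightarrow\ \rho\text{ metrizes weak convergence in }\Omega\ \Longrightarrow\ (\mathrm T_1).$$
Section 4 shows that both indices are optimal when $H$ is infinite dimensional. The criterion becomes exact if $\Theta$ is bounded, or if all noise levels are considered together (Corollary 3.1).

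Corollary 3.2 shows that all full support priors are consistent at a non-isolated point $\theta$ if and only if each $A(\theta,\varepsilon)$ has capacity less than one for some $t$. Corollary 3.3 treats the hyperprior induced posterior mean of the prior. These consistency statements are pointwise in the true parameter, whereas Majumdar's, for compact sets, are uniform. Corollaries 3.4 and 3.5 give the converse to the second moment method, for contiguous mixtures and for absolutely continuous random translations of a Gaussian sequence.

The link between consistency and tests goes back to LeCam and Schwartz (1960) and Schwartz (1965). Testing against general sets of Gaussian shifts was studied by Burnashev (1979). For *bounded* sets, distinguishability is governed by the weak topology of $H$ (Ermakov, 2017), and Corollary 3.1(a) is the counterpart of that fact for $\rho$. For unbounded sets the weak topology gives the wrong answer (Remark 4.1). The dimension-free comparisons of divergences between Gaussian mixtures in Jia et al. (2023) and Lee and Ma (2026) need bounded or subgaussian priors, and their constants depend on the bound. Theorem 3.1 involves neither a radius nor a dimension.

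That bounded energy $I_1$ prevents testing is the classical second moment method (Ingster and Suslina, 2003). Its loss of a factor $\sqrt2$ in signal strength is familiar in particular models, as are conditioning devices for reducing the loss; see Banks et al. (2018) and Perry et al. (2020). The same factor separates the $L_2$ and $L_1$ thresholds of log-correlated multiplicative chaos (Kahane, 1985). We know of no earlier result that bounds the loss for arbitrary priors.

The energy $I_{1/2}$ also figures in a conjecture of Kahane on nondegeneracy of the chaos, which Sato and Tamashiro (1994) refuted. Shamov (2016) identified subcritical chaos with absolutely continuous random translations, and obtained polynomial moments of the covariance kernel under an equivalent measure. Corollary 3.5 gives the exponential moment of order $1/2$.

The proof of Theorem 3.1 borrows several tools. It uses the complex Gaussian representation of Bargmann (1961) and the subharmonicity of $\ln|F|$ for entire $F$, which also underlies holomorphic hypercontractivity (Janson, 1983). It uses the drift of Föllmer (1985), in the martingale form of Eldan et al. (2020), and a centering like that in the functional Santaló inequality (Artstein-Avidan et al., 2004). The new ingredients are the statistic (3.1) and Lemma 3.1.

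## 2. The Gaussian shift experiment

Let $W$ be an isonormal process on $H$ under $\mu$ that generates the $\sigma$-algebra of the sample space. Then $p_\theta=\exp(W(\theta)-\|\theta\|^2/2)$, of which we fix a jointly measurable version. Under $P_\theta$ the process $W-\langle\theta,\cdot\rangle$ is isonormal, so statements about the origin transfer to any other point. By sufficiency, $n$ independent observations with shift $\theta$ are equivalent to one observation with shift $\sqrt n\,\theta$.

We have $\|p_\theta-p_\eta\|_1\le\|\theta-\eta\|$. Power functions of tests are therefore uniformly bounded and uniformly Lipschitz, and weak convergence of priors implies convergence in $\rho$. Since $\mu(p_\theta p_\eta)=e^{\langle\theta,\eta\rangle}$,
$$I_t(\nu)=\Big\|\int p_{\sqrt t\,\eta}\,d\nu(\eta)\Big\|_2^2 . \tag{2.1}$$
For $\nu\in\mathscr M(H)$ we also have
$$\rho(\nu,\delta_0)^2\le I_1(\nu)-1,\qquad I_t(\nu)=1+\sum_{k\ge1}\frac{t^k}{k!}\Big\|\int\eta^{\otimes k}d\nu(\eta)\Big\|^2 . \tag{2.2}$$
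Note that $C_t(sA)=C_{s^2t}(A)$.

A *cylindrical neighborhood* of $\theta$ is a set $\{\eta:\|\Pi(\eta-\theta)\|<r\}$, where $r>0$ and $\Pi$ is an orthogonal projection of finite rank. These sets form a base for the weak topology of $H$. A *cylinder function* is a function $f\circ\Pi$ with $f$ bounded and continuous.

**Lemma 2.1.** *Let $A\subset H$ and $t>0$, and let $V$ range over the cylindrical neighborhoods of $0$.*

(a) *If $C_t(A)<1$, then $\inf_V C_t(A\cap V)=0$.*

(b) *If $A$ misses some $V$, then $C_t(A)<1$.*

**Proof.** (a) Suppose that $C_t(A\cap V)>\delta>0$ for all $V$, and let $\varepsilon>0$. We can choose $\nu_1,\nu_2,\ldots\in\mathscr M(A)$ successively so that $I_t(\nu_j)<1/\delta$, and so that $|\langle\eta,\eta'\rangle|<\varepsilon$ whenever $\eta,\eta'$ are support points of $\nu_i,\nu_j$ with $i\ne j$. The average of the first $m$ measures has energy at most $1/(m\delta)+e^{t\varepsilon}$. Hence $C_t(A)=1$.

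(b) Suppose that $\|\Pi\eta\|\ge r$ on $A\neq\emptyset$, where $\Pi$ has rank $d$. For $\nu\in\mathscr M(A)$,
$$r^2\le\int\|\Pi\eta\|^2d\nu\le\sqrt d\,\Big\|\int\eta^{\otimes2}d\nu\Big\| .$$
By (2.2), $I_t(\nu)\ge1+t^2r^4/(2d)$. ∎

**Lemma 2.2.** *Suppose that $\rho(\omega_k,\omega)\to0$. Let $h(\eta):=P_\eta\varphi$ for a bounded statistic $\varphi\ge0$. Then $\omega_k(uh)\to\omega(uh)$ for every cylinder function $u$.*

**Proof.** Write $u=f\circ\Pi$, and let $E$ be the range of $\Pi$. The restrictions of $W$ to $E$ and to $E^\perp$ are independent under every $P_\eta$. For $y\in E$, integrate $\varphi$ over the first restriction, using its law under $P_y$. This gives a statistic $\varphi_y$, depending only on the second restriction, with
$$P_\eta\varphi_y=h(y+\eta-\Pi\eta)=:h_y(\eta).$$
For $a\in E$,
$$P_\eta\big(e^{iW(a)}\varphi_y\big)=e^{i\langle a,\eta\rangle-\|a\|^2/2}\,h_y(\eta).$$
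Integrating in $\eta$ and applying Lévy's continuity theorem, we find that $(h_y\omega_k)\Pi^{-1}\to(h_y\omega)\Pi^{-1}$ weakly.

The case $\varphi=1$ shows that the measures $\omega_k\Pi^{-1}$ are tight, so we may assume that $f$ has compact support. Use a partition of unity to write $f$ as a finite sum $\sum f_j$, with $f_j$ supported within distance $r$ of a point $y_j$. Then $uh$ differs from $\sum_j(f_j\circ\Pi)h_{y_j}$ by at most $r\sup|f|\sup\varphi$. Let $k\to\infty$ and then $r\to0$. ∎

In particular, convergence in $\rho$ implies weak convergence of all finite dimensional marginals, and $\rho$ is a metric.

We shall use three published results. In the first two, $\gamma$ is the standard Gaussian measure on $\mathbb R^d$.

*Reverse hypercontractivity* (Borell, 1982). For $0<r<1$, let $O_rf(x):=\int f(rx+\sqrt{1-r^2}\,y)\,d\gamma(y)$ and $\kappa:=r^{-2}-1$. If $f>0$, and both $f$ and $\ln f$ are $\gamma$-integrable, then
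$$\gamma\big((O_rf)^{-\kappa}\big)\le\exp\big(-\kappa\,\gamma(\ln f)\big). \tag{2.3}$$

*Entropy and drift* (Föllmer, 1985; Lehec, 2013). Let $B$ be a standard Brownian motion in $\mathbb R^d$, and $v$ a square integrable adapted drift. The Kullback–Leibler divergence from $\gamma$ of the law of $B_1+\int_0^1v_s\,ds$ is at most $\frac12E\int_0^1|v_s|^2ds$.

This bound is attained as follows. Let $q$ be a positive probability density with respect to $\gamma$ such that all derivatives of $\ln q$ of positive order are bounded. Put
$$\psi(s,x):=\ln Eq(x+B_{1-s}),\qquad dX_s=dB_s+v_s\,ds,\quad v_s:=\nabla\psi(s,X_s),\quad X_0=0. \tag{2.4}$$
Then $X_1$ has density $q$, and $\gamma(q\ln q)=\frac12E\int_0^1|v_s|^2ds$.

*Schwartz's theorem* (Schwartz, 1965). Consider a dominated model with independent, identically distributed observations, and a prior that charges every Kullback–Leibler neighborhood of the truth. If the truth can be tested against a measurable set $D$ with uniformly exponentially small errors, then the posterior probability of $D$ tends to $0$ almost surely.

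## 3. The main result and its consequences

**Theorem 3.1.** *Let $A$ be a nonempty subset of $H$.*

(a) *There is a test $\varphi$ such that*
$$\mu\varphi\le C_{1/2}(A)^{1/2},\qquad \inf_{\theta\in A}P_\theta\varphi\ge\tfrac12-C_{1/2}(A)^{1/2}.$$

(b) *For each $0<t<1/2$ there is a test $\varphi$ such that*
$$\mu\varphi\le C_t(A)^{1-2t},\qquad \sup_{\theta\in A}P_\theta(1-\varphi)\le C_t(A)^{1-2t}.$$

(c) *Every test $\varphi$ satisfies $\mu\varphi\ge C_1(A)\,(\inf_{\theta\in A}P_\theta\varphi)^2$.*

Part (c) is the usual second moment bound. For the other two parts we use, for $\nu\in\mathscr M(H)$, the statistic
$$g_{t,\nu}:=\iint e^{t\langle\eta,\eta'\rangle}\,p_{t(\eta+\eta')}\,d\nu(\eta)\,d\nu(\eta'). \tag{3.1}$$
Its mean under $\mu$ is $I_t(\nu)$. The next lemma controls its lower tail, uniformly in $\nu$.

**Lemma 3.1.** *Let $\nu\in\mathscr M(H)$ and $g:=g_{1/2,\nu}$. Then $\mu(\ln g)\ge0$, and there is $b\in H$ such that*
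$$\mu\big(e^{W(b)}/g\big)\le1 .$$

**Proof.** We work in a finite dimensional subspace containing the support of $\nu$, identified with $\mathbb R^d$, so that $\mu$ becomes $\gamma$. Define the entire function
$$F(z):=\int e^{z\cdot\eta/2}\,d\nu(\eta),\qquad z\in\mathbb C^d .$$
Then $F(0)=1$, and
$$\int|F(x+iy)|^2d\gamma(y)=\iint e^{x\cdot(\eta+\eta')/2-|\eta-\eta'|^2/8}\,d\nu(\eta)\,d\nu(\eta')=g(x). \tag{3.2}$$
As $g$ is a finite positive combination of exponentials, all derivatives of $\ln g$ of positive order are bounded.

Let $q$ be a density as in (2.4) that is centered, meaning that $\int xq(x)\,d\gamma(x)=0$. We claim that
$$\gamma(q\ln g)+\gamma(q\ln q)\ge0. \tag{3.3}$$

Take $X$ and $v$ from (2.4). Every derivative of $q$ is bounded in modulus by a multiple of $q$, and convolution preserves these bounds. Hence $K_s:=\nabla^2\psi(s,X_s)$ is bounded. Itô's formula and the equation $\partial_s\psi+\frac12\Delta\psi+\frac12|\nabla\psi|^2=0$ give $dv_s=K_s\,dB_s$. Moreover,
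$$v_0=\int\nabla q\,d\gamma=\int xq\,d\gamma=0 .$$

Let $B'$ be a standard Brownian motion independent of $B$, and put
$$v'_s:=\int_0^sK_r\,dB'_r,\qquad Y:=B'_1+\int_0^1v'_s\,ds .$$
By the Itô isometry, $E|v'_s|^2=E|v_s|^2$. Integration by parts gives $X_1+iY=M_1$, where
$$M_s:=\int_0^s\big(\mathrm{Id}+(1-r)K_r\big)\,d(B_r+iB'_r).$$

All the complex bilinear brackets $[M^j,M^k]$ vanish. The integrand defining $M$ is bounded and $F$ is a finite sum of exponentials, so $F(M)$ is a square integrable conformal martingale started at $1$. For $\delta>0$, the function $w\mapsto\ln(|w|^2+\delta)$ on $\mathbb C$ is smooth and subharmonic, with bounded gradient. Therefore
$$E\ln\big(|F(X_1+iY)|^2+\delta\big)\ge\ln(1+\delta)\ge0. \tag{3.4}$$

Now condition on $B$. This fixes $X_1$ and $K$, and $Y$ is then the endpoint of a Brownian motion with adapted drift $v'$. The drift bound of Section 2, the Gibbs variational inequality and (3.2) give
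$$E\big[\ln(|F(X_1+iY)|^2+\delta)\mid B\big]\le\ln\big(g(X_1)+\delta\big)+\tfrac12E\Big[\int_0^1|v'_s|^2ds\Bigm| B\Big].$$
The last term has expectation $\gamma(q\ln q)$. Take expectations, use (3.4) and let $\delta\downarrow0$. This proves (3.3).

The choice $q=1$ gives the first assertion. For the second, let $Z(b):=\int e^{b\cdot x}g(x)^{-1}d\gamma(x)$. This function is finite and smooth, and tends to infinity with $|b|$. At a minimizer $b$, the density $q(x):=e^{b\cdot x}/(Z(b)g(x))$ is centered. For this $q$, the left side of (3.3) equals $-\ln Z(b)$. ∎

**Proof of Theorem 3.1.** For (c), the Cauchy–Schwarz inequality and (2.1) give $(P_\nu\varphi)^2\le I_1(\nu)\,\mu\varphi$ for all $\nu\in\mathscr M(A)$.

In (a) and (b) we may assume that $A$ is finite. Indeed, capacity increases with the set, the tests form a weak\* compact subset of $L_\infty(\mu)$, and each required inequality defines a weak\* closed set.

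We first record two bounds, valid for every $\pi\in\mathscr M(H)$ and $a>0$. Take $b$ from Lemma 3.1 applied to $\pi$. By Markov's inequality, the event $\{g_{1/2,\pi}\le a,\ W(b)\ge0\}$ has probability at most $a$. Hence
$$\mu(g_{1/2,\pi}\le a)\le\tfrac12+a. \tag{3.5}$$
For $t<1/2$, let $r:=\sqrt{2t}$, and let $\tilde\pi$ be the image of $\pi$ under $\eta\mapsto r\eta$. Since $O_rp_\eta=p_{r\eta}$, we have $g_{t,\pi}=O_rg_{1/2,\tilde\pi}$. By (2.3) and Lemma 3.1, $\mu(g_{t,\pi}^{-\kappa})\le1$ with $\kappa=1/(2t)-1$. Hence
$$\mu(g_{t,\pi}\le a)\le a^\kappa. \tag{3.6}$$

Now fix $t\le1/2$. Let $\nu$ minimize $I_t$ over $\mathscr M(A)$, and put
$$c:=C_t(A)=1/I_t(\nu),\qquad U(\theta):=\int e^{t\langle\theta,\eta\rangle}d\nu(\eta).$$
Differentiating the energy in the direction $\delta_\theta-\nu$ shows that $U(\theta)\ge1/c$ for all $\theta\in A$.

Let $\varphi$ be the indicator of $\{g_{t,\nu}>a/c^2\}$. By Markov's inequality, $\mu\varphi\le c/a$. By (3.1), the law of $g_{t,\nu}$ under $P_\theta$ is the law of $U(\theta)^2g_{t,\pi}$ under $\mu$, where
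$$d\pi(\eta):=e^{t\langle\theta,\eta\rangle}\,d\nu(\eta)/U(\theta).$$
Thus $P_\theta(1-\varphi)\le\mu(g_{t,\pi}\le a)$ for $\theta\in A$. Part (a) follows from (3.5) with $a=c^{1/2}$, and part (b) from (3.6) with $a=c^{2t}$. ∎

We turn to the metric $\rho$. The next result shows that only convergence to point masses needs to be examined.

**Proposition 3.1.** *The following are equivalent.*

(i) *The metric $\rho$ metrizes weak convergence in $\Omega$.*

(ii) *For all $\theta\in\Theta$ and $\varepsilon>0$, $\ \inf\{\rho(\nu,\delta_0):\nu\in\mathscr M(A(\theta,\varepsilon))\}>0$.*

(iii) *For all $\theta\in\Theta$ and $\varepsilon,\delta>0$, there are a cylindrical neighborhood $V$ of $\theta$ and a bounded statistic $\varphi\ge0$ such that $P_\theta\varphi<\delta$, and $P_\eta\varphi\ge1$ whenever $\eta\in\Theta\cap V$ and $\|\eta-\theta\|\ge\varepsilon$.*

**Proof.** (i) ⇒ (ii). Priors that vanish on a fixed ball about $\theta$ cannot converge weakly to $\delta_\theta$.

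(ii) ⇒ (iii). Suppose that (iii) fails for $\theta,\varepsilon,\delta$. Translate so that $\theta=0$, and put $A:=A(0,\varepsilon)$. Then $A$ meets every cylindrical neighborhood $V$ of $0$, and the convex sets
$$\{p_\nu:\nu\in\mathscr M(A\cap V)\}\qquad\text{and}\qquad\{f\in L_1(\mu):f\le1/\delta\}$$
are at distance zero. Otherwise a strictly separating $\varphi\in L_\infty(\mu)$ would be nonnegative and satisfy $\inf_{A\cap V}P_\eta\varphi>\mu\varphi/\delta$. A multiple of it would then satisfy (iii).

Let $\Pi_k$ be finite rank projections increasing to the identity. Choose $\nu_k\in\mathscr M(A)$, supported in $\{\|\Pi_k\eta\|<1/k\}$, with $\|(p_{\nu_k}-1/\delta)^+\|_1<1/k$. The densities $p_{\nu_k}$ are uniformly integrable. Also, $P_{\nu_k}\chi\to\mu\chi$ for every bounded statistic $\chi$ that depends only on the restriction of $W$ to the range of some $\Pi_j$. It follows that $p_{\nu_k}\to1$ weakly in $L_1(\mu)$. By Mazur's theorem, convex combinations of these densities converge to $1$ in norm, which contradicts (ii).

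(iii) ⇒ (i). Let $\rho(\omega_k,\omega)\to0$ in $\Omega$, and fix $\varepsilon>0$ and $0<\delta<1$. For each $\theta\in\Theta$ take $V_\theta$ and $\varphi_\theta$ from (iii), and put $h_\theta(\eta):=P_\eta\varphi_\theta$. The open sets $V_\theta\cap\{h_\theta<\delta\}$ cover $\Theta$. By separability, there are points $\theta_1,\ldots,\theta_m$ and disjoint Borel sets $E_l\subset V_{\theta_l}\cap\{h_{\theta_l}<\delta\}$ with $\sum_l\omega(E_l)>1-\delta$. Let $D$ be the union of the open $\varepsilon$-balls about the $\theta_l$.

Consider cylinder functions $u_l\ge0$ that vanish off $V_{\theta_l}$ and satisfy $\sum_l u_l\le1$. On $\Theta$ we have $\sum_lu_l(1-h_{\theta_l})\le1_D$. Lemma 2.2 therefore gives
$$\liminf_k\omega_k(D)\ge\sum_l\omega\big(u_l(1-h_{\theta_l})\big).$$
Such $u_l$ can be taken arbitrarily close to $1_{E_l}$ in $L_1(\omega)$. To see this, approximate $1_{E_l}$ by cylinder functions with values in $[0,1]$, multiply by continuous cylindrical cutoffs increasing to $1_{V_{\theta_l}}$, and divide by the maximum of $1$ and the sum. Hence $\liminf_k\omega_k(D)\ge(1-\delta)^2$.

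Since $\varepsilon$ and $\delta$ are arbitrary and $H$ is complete, $(\omega_k)$ is tight on $H$. By Lemma 2.2 its only limit point is $\omega$. All the measures are carried by $\Theta$, so they converge weakly on $\Theta$. The reverse implication between the two modes of convergence was noted in Section 2. ∎

**Theorem 3.2.** *If $\Theta$ satisfies $(\mathrm T_{1/2})$, then $\rho$ metrizes weak convergence in $\Omega$. If $\rho$ metrizes weak convergence in $\Omega$, then $\Theta$ satisfies $(\mathrm T_1)$.*

**Proof.** Assume $(\mathrm T_{1/2})$, and fix $\theta$, $\varepsilon$ and $0<\delta<1$. Translate $\theta$ to the origin. Lemma 2.1(a) gives a cylindrical neighborhood $V$ with $C_{1/2}(A(\theta,\varepsilon)\cap V)<\delta^2/16$. If this intersection is empty, $\varphi=0$ satisfies Proposition 3.1(iii). Otherwise, four times the test of Theorem 3.1(a) does. The second assertion follows from Proposition 3.1(ii) and (2.2). ∎

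**Corollary 3.1.** (a) *If $\Theta$ is bounded, then $\rho$ metrizes weak convergence in $\Omega$ if and only if the weak and norm topologies of $H$ agree on $\Theta$.*

(b) *For any Borel set $\Theta$, the metric $\rho$ metrizes weak convergence of priors on $s\Theta$ for every $s>0$ if and only if $\Theta$ satisfies $(\mathrm T_t)$ for every $t>0$.*

**Proof.** (a) If the topologies agree, Lemma 2.1(b) gives $(\mathrm T_{1/2})$. If they do not, some $A=A(\theta,\varepsilon)$ meets every cylindrical neighborhood $V$ of $0$. Point masses then show that $C_1(A\cap V)\ge\exp(-(\operatorname{diam}\Theta)^2)$. By Lemma 2.1(a), $(\mathrm T_1)$ fails.

(b) The set $s\Theta$ satisfies $(\mathrm T_t)$ exactly when $\Theta$ satisfies $(\mathrm T_{s^2t})$. ∎

Thus, in infinite dimensions, $\rho$ metrizes weak convergence of priors on the unit sphere, but not on the unit ball.

For the necessity parts of the consistency results we need priors whose remote components imitate the truth. This is the mechanism of the counterexample of Barron et al. (1999).

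**Lemma 3.2.** *Let $\{Q_\xi\}$ be the shift experiment or the mixture experiment, $Q$ one of its members, and $D$ a measurable set of parameters. Suppose that, for every $n$, $Q^n$ is a total variation limit of finite mixtures of $\{Q_\xi^n:\xi\in D\}$. Let $\Gamma_0:=\sum_{i\ge1}2^{-i}\delta_{\xi_i}$, where $Q_{\xi_i}\ne Q$ for all $i$. Then there is a prior $\Gamma\ge\Gamma_0/2$ for which the posterior probability of $D$ tends to $1$ in $Q^n$-probability along a subsequence.*

**Proof.** Let $L_n(\Gamma)$ be the density of $\int Q_\xi^n\,d\Gamma$ with respect to $Q^n$. Let $a_i<1$ be the Hellinger affinity of $Q_{\xi_i}$ and $Q$. Then
$$Q^n\big(L_n(\Gamma_0)^{1/2}\big)\le\sum_i2^{-i/2}a_i^n\to0 .$$
Choose $n_k\uparrow\infty$ so that $2^kL_{n_k}(\Gamma_0)\to0$ in probability. Then choose $\Gamma_k\in\mathscr M(D)$, $k\ge1$, so that $L_{n_k}(\Gamma_k)\to1$ in probability. Under $\Gamma:=\sum_{k\ge0}2^{-k-1}\Gamma_k$, the posterior probability of $D^c$ at sample size $n_k$ is at most $2^kL_{n_k}(\Gamma_0)/L_{n_k}(\Gamma_k)$. ∎

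Call a prior on $\Theta$ *consistent at* $\theta$ if its posterior probability of every norm ball about $\theta$ tends to $1$ in $L_1(P_\theta^n)$.

**Corollary 3.2.** *For a non-isolated point $\theta$ of $\Theta$, the following are equivalent.*

(i) *Every prior on $\Theta$ whose support contains $\theta$ is consistent at $\theta$.*

(ii) *Every full support prior on $\Theta$ is consistent at $\theta$.*

(iii) *For every $\varepsilon>0$, there are uniformly consistent tests of $\theta$ against $\{\eta\in\Theta:\|\eta-\theta\|\ge\varepsilon\}$.*

(iv) *For every $\varepsilon>0$, there is $t>0$ such that $C_t(A(\theta,\varepsilon))<1$.*

**Proof.** Translate so that $\theta=0$. Assume (iv), fix $\varepsilon$, and put $A:=A(0,\varepsilon)$. By Lemma 2.1(a), there are an integer $m$ and a neighborhood $V=\{\|\Pi\eta\|<r\}$ with $C_{m/2}(A\cap V)\le1/25$.

Theorem 3.1(a), applied to $\sqrt m\,(A\cap V)$ if this set is nonempty, gives a test on $m$ observations with size at most $1/5$ and power at least $3/10$ on $A\cap V$. Average it over disjoint blocks and reject when the average exceeds $1/4$. By Hoeffding's inequality, the errors are uniformly exponentially small. Against $V^c$, the same is true of the test that rejects when the projected sample mean has norm at least $r/2$.

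The maximum of the two tests proves (iii). Kullback–Leibler neighborhoods are norm balls, so Schwartz's theorem gives (i), and hence (ii).

Suppose that (iv) fails for some $\varepsilon$. Then (2.2), applied to $\sqrt nA$, shows that $\mu^n$ is a total variation limit of finite mixtures over $A$, for every $n$. This excludes (iii). Since $0$ is not isolated, some sequence $(\xi_i)$ in $\Theta\setminus\{0\}$ is dense in $\Theta$. Lemma 3.2 with $D=A$ then excludes (ii). ∎

Next let $\Lambda$ be a hyperprior on $\Omega$. As in Majumdar (2007), let $\widehat\Lambda$ be the posterior mean of the prior given $n$ independent observations from the mixture experiment.

**Corollary 3.3.** *The following are equivalent. In particular, both hold under $(\mathrm T_{1/2})$, and both imply $(\mathrm T_1)$.*

(i) *The metric $\rho$ metrizes weak convergence in $\Omega$.*

(ii) *Whenever a hyperprior $\Lambda$ charges every Kullback–Leibler neighborhood of some $\omega\in\Omega$, we have $\widehat\Lambda f\to\omega f$ in $L_1(P_\omega^n)$ for every bounded continuous $f$ on $\Theta$.*

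**Proof.** Consider the convex sets $D:=\{\pi\in\Omega:\pi f\ge\omega f+\varepsilon\}$. Under (i), each is at positive $\rho$-distance from $\omega$. Separation in $L_1(\mu)$ gives a test $\varphi$ with $\inf_DP_\pi\varphi>P_\omega\varphi$. By Hoeffding's inequality and Schwartz's theorem, the posterior probability of $D$ tends to $0$. Applying this to $f$ and to $-f$ proves (ii).

If (i) fails, then for some $\omega$, $f$ and $\varepsilon$ the set $D$ contains a sequence with $\rho(\omega_k,\omega)\to0$. Then $P_{\omega_k}^n\to P_\omega^n$ in total variation for each $n$. Apply Lemma 3.2 with $\xi_i:=(1-2^{-i})\omega+2^{-i}\omega_1$. Since
$$P_\omega\ln(p_\omega/p_{\xi_i})\le-\ln(1-2^{-i}),$$
the resulting hyperprior charges every Kullback–Leibler neighborhood of $\omega$. Yet, along a subsequence, $\widehat\Lambda f\ge\omega f+\varepsilon/2$ with probability tending to one. ∎

The last two corollaries concern given priors instead of sets. Recall that $(P_{\omega_k})$ is contiguous to $\mu$ exactly when the densities $p_{\omega_k}$ are uniformly integrable.

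**Corollary 3.4.** *Let $\mathscr W$ be a family of Borel probabilities on $H$ such that $\{p_\omega:\omega\in\mathscr W\}$ is uniformly $\mu$-integrable. For every $\delta>0$ there is $\lambda<\infty$ such that each $\omega\in\mathscr W$ admits a Borel set $G$ with*
$$\omega(G)\ge1-\delta,\qquad\iint_{G\times G}e^{\langle\eta,\eta'\rangle/2}\,d\omega(\eta)\,d\omega(\eta')\le\lambda .$$

By (2.1), the double integral equals $\|\int_Gp_{\eta/\sqrt2}\,d\omega\|_2^2$.

**Proof.** Write $I:=I_{1/2}$, and fix $\omega\in\mathscr W$ and $\lambda\ge16$. On the weakly compact set $\{0\le f\le1\}\subset L_2(\omega)$, consider the functional
$$f\mapsto I(f\omega)-2\lambda\,\omega(f).$$
It is convex by (2.1) and lower semicontinuous by Fatou's lemma, so it has a minimizer $f$, necessarily of finite energy. Comparing $f$ with $sf$ for $s<1$ gives $I(f\omega)\le\lambda\,\omega(f)\le\lambda$.

Put
$$U(\theta):=\int e^{\langle\theta,\eta\rangle/2}f(\eta)\,d\omega(\eta),\qquad G:=\{U<\lambda\}.$$
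For $R>0$ let $u:=(1-f)1_G1_{\{\|\eta\|\le R\}}$. Comparing $f$ with $f+su$ as $s\downarrow0$ gives $\omega(u(U-\lambda))\ge0$, so $u=0$ almost everywhere. Hence $f=1$ almost everywhere on $G$, and $I(1_G\omega)\le\lambda$.

It remains to bound $\omega(G^c)$, and we may assume that $G^c\ne\emptyset$. For $\nu\in\mathscr M(G^c)$, the Cauchy–Schwarz inequality in $L_2(\mu)$ gives
$$\lambda^2\le(\nu U)^2\le I(f\omega)\,I(\nu)\le\lambda I(\nu).$$
Thus $C_{1/2}(G^c)\le1/\lambda$. Theorem 3.1(a) gives a test with $\mu\varphi\le\lambda^{-1/2}$ and power at least $1/4$ on $G^c$. Therefore $\omega(G^c)\le4\mu(p_\omega\varphi)$. By uniform integrability, this is at most $\delta$ for all $\omega\in\mathscr W$ once $\lambda$ is large. ∎

**Corollary 3.5.** *Let $Z$ be a sequence of independent standard normal variables. Let $Y$ be a random real sequence, independent of $Z$, with law $\omega$. If the law of $Z+Y$ is absolutely continuous with respect to that of $Z$, then there is a probability $\omega'$ equivalent to $\omega$ such that*
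$$\sup_d\iint\exp\Big(\frac12\sum_{i\le d}y_iy_i'\Big)\,d\omega'(y)\,d\omega'(y')<\infty .$$

**Proof.** Take $H=\ell_2$ and write $y^{(d)}:=(y_1,\ldots,y_d,0,\ldots)$. For $f\ge0$, put
$$J_d(f):=\Big\|\int p_{y^{(d)}/\sqrt2}\,f(y)\,d\omega(y)\Big\|_2 .$$
This is nondecreasing in $d$, by the conditional Jensen inequality. It is also convex and lower semicontinuous in $f\in L_2(\omega)$.

The densities of $Z+Y^{(d)}$ are conditional expectations of the density of $Z+Y$, so they are uniformly integrable. For each $m\ge1$, Corollary 3.4 gives $\lambda_m\ge1$ and sets $G_{m,d}$ with $\omega(G_{m,d})\ge1-1/m$ and $J_d(1_{G_{m,d}})^2\le\lambda_m$.

Let $f_m$ be a weak subsequential limit of these indicators in $L_2(\omega)$ as $d\to\infty$. Then $0\le f_m\le1$, $\omega(f_m)\ge1-1/m$ and $\sup_dJ_d(f_m)^2\le\lambda_m$. The bounded function $f:=\sum_m2^{-m}\lambda_m^{-1/2}f_m$ is positive almost everywhere, and $\sup_dJ_d(f)\le1$. Take $\omega'$ proportional to $f\omega$ and use (2.1). ∎

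## 4. Examples and remarks

In this section $H$ is infinite dimensional. The two examples show that no single condition $(\mathrm T_t)$ is equivalent to the metrization property. They are built from two well-known regimes of sparse signal detection (Ingster and Suslina, 2003; Donoho and Jin, 2004).

In both, $\Theta=\{0\}\cup\bigcup_{k\ge1}A_k$, where the $A_k$ are finite sets lying in mutually orthogonal subspaces, and $\nu_k$ is uniform on $A_k$. Every bounded subset of $\Theta$ is finite. Every nonzero point is weakly isolated in $\Theta$. Thus, by Lemma 2.1(b), condition $(\mathrm T_t)$ needs checking only at the origin, and the same is clearly true of Proposition 3.1(iii).

**Example 4.1** (*$(\mathrm T_t)$ holds for every $t>1/2$, but $\rho$ does not metrize weak convergence*). Let $A_k$ consist of $N_k$ orthogonal vectors of length $k$. Then
$$p_{\nu_k}=N_k^{-1}\sum_{i\le N_k}e^{kZ_i-k^2/2},$$
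where the $Z_i$ are independent standard normal variables under $\mu$. Let $S_{k,s}$ be the same expression with only the terms satisfying $Z_i\le k+s$ retained. Then
$$\mu S_{k,s}=\Phi(s),\qquad\operatorname{Var}_\mu S_{k,s}\le e^{k^2/2+ks}/N_k. \tag{4.1}$$
Take $N_k:=\lceil\exp(k^2/2+k^{3/2})\rceil$ and $s=\sqrt k/2$. By (4.1), $\rho(\nu_k,\delta_0)\to0$, although $\nu_k$ escapes to infinity.

On the other hand, let $\nu$ be a finitely supported probability on a set $A$ of nonzero orthogonal vectors. By the Cauchy–Schwarz inequality,
$$I_t(\nu)-1=\sum_{\eta\in A}\nu(\{\eta\})^2\big(e^{t\|\eta\|^2}-1\big)\ge\Big(\sum_{\eta\in A}\frac1{e^{t\|\eta\|^2}-1}\Big)^{-1}. \tag{4.2}$$
For $A=\bigcup_kA_k$, the last series converges whenever $t>1/2$. Hence $(\mathrm T_t)$ holds for all such $t$.

For these $t$ we also have $C_t(A_k)\le N_ke^{-tk^2}\to0$. The index $1/2$ therefore cannot be increased in Theorem 3.1(a) or in Corollary 3.4.

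The limiting power $1/2$ in Theorem 3.1(a) is optimal too. Take instead $N_k:=\lceil\exp(k^2/2-\sqrt k)\rceil$, so that $C_{1/2}(A_k)\to0$. With $s=-k^{-1/4}$, (4.1) shows that $S_{k,s}\to1/2$ in $L_2(\mu)$. Any tests $\varphi_k$ with $\mu\varphi_k\to0$ then satisfy
$$P_{\nu_k}\varphi_k\le\mu(S_{k,s}\varphi_k)+1-\Phi(s)\to\tfrac12 .$$

**Example 4.2** (*$\rho$ metrizes weak convergence, but $(\mathrm T_t)$ fails for every $t<1$*). For each $k$, put $m:=\lceil e^{k^2}\rceil$ and $N:=\lceil e^{2k^2-k}\rceil$, and take orthonormal vectors $e_{j,i}$ for $j\le m$ and $i\le N$. Let
$$A_k:=\Big\{k\sum_{j\le m}e_{j,i_j}:\ 1\le i_1,\ldots,i_m\le N\Big\}.$$
For $t<1$,
$$I_t(\nu_k)=\Big(1+\frac{e^{tk^2}-1}{N}\Big)^m\to1,$$
so $(\mathrm T_t)$ fails.

Count the pairs $(j,i)$ with $W(e_{j,i})>2k$. At every point of $A_k$, the mean of this count exceeds its mean under $\mu$ by
$$m\big(\bar\Phi(k)-\bar\Phi(2k)\big)\asymp e^{k^2/2}/k .$$
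Both under $\mu$ and on $A_k$, its variance is at most
$$mN\bar\Phi(2k)+m\bar\Phi(k)=O(e^{k^2-k}/k).$$
By Chebyshev's inequality, there is a test $\varphi_k$ of $0$ against $A_k$ with both errors $O(ke^{-k})$. Given $\delta$, take $k_0$ large, and let $V$ be a cylindrical neighborhood of $0$ that misses the finite set $\bigcup_{k<k_0}A_k$. Then $V$ and $2\sup_{k\ge k_0}\varphi_k$ satisfy Proposition 3.1(iii) at the origin.

**Remark 4.1.** Corollary 3.1(a) does not extend to unbounded sets, whether it is read in terms of topologies or of sequences. For an orthonormal sequence $(e_k)$, the set $\{0\}\cup\{\sqrt k\,e_k:k\ge1\}$ satisfies every $(\mathrm T_t)$, by (4.2) and Lemma 2.1(b). Yet the origin is a weak cluster point of this set, because $\sum_k\|\Pi e_k\|^2<\infty$ for every $\Pi$ of finite rank. In the other direction, every weakly convergent sequence in the parameter set of Example 4.1 is eventually constant, and $\rho$ still fails to metrize weak convergence of priors there.
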